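# Robust Active Preference Elicitation via One Application of Farkas' Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vayanos, Ye, McElfresh, Dickerson, and Rice showed that choosing pairwise comparison queries offline, so as to maximize the worst-case utility of the ensuing recommendation, is equivalent to a mixed-binary linear program. We give a short proof of this theorem. Their argument passes through seven intermediate optimization problems. Ours compares the elicitation problem directly with the final program, and the only result it quotes is the homogeneous Farkas lemma. Strict preferences, indifference, and impossible answers are all handled on one cone. The proof does not need a full-dimensional prior uncertainty set, and it shows that a valid big-$M$ constant exists. The min-max regret reformulation follows from the same lemma. We also replace the two hardness reductions in their paper by a single shorter one.

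## 1. Introduction

An agency that must adopt a rule for allocating scarce resources can seldom state the weights it places on efficiency and fairness. It can usually say which of two rules it prefers. When only a few such comparisons can be requested, they should be chosen for their effect on the final recommendation.

Vayanos et al. (2020) cast this choice as a max-min-max-min problem. Their main result, Theorem 2 of their paper, states that the offline version is equivalent to an explicit mixed-binary linear program (MBLP). The two problems differ in three ways:

- The user has three possible answers to a query, whereas the program has two.
- Stated preferences are strict inequalities, whereas the program contains the multipliers of weak ones.
- The user can only give answers that some utility vector explains, whereas the program ranges over all sign vectors.

The original proof removes these differences one at a time. It then exchanges a minimum and a maximum, passes to an epigraph, dualizes, encodes the queries, and linearizes. This takes four auxiliary statements and seven intermediate problems. It relies on the existence of inner points of polyhedra, on strong duality, and on a separate Farkas argument for infeasible scenarios.

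In this paper, we replace that chain by one lemma. We attach a homogeneous cone to each sign vector. A cone is never empty, so Farkas' lemma applies to it with no feasibility hypothesis, and the resulting multipliers are precisely the variables of the MBLP. A cone is also closed under addition. Adding a small multiple of one fixed point therefore makes every response constraint either strict or identically tight, which is what an actual answer requires.

We obtain the same program under weaker assumptions. The lemma does not depend on the objective, so it also covers min-max regret. For completeness, we include short proofs of the accompanying complexity results, which the reformulation does not use. We do not revisit the algorithms or experiments of Vayanos et al. (2020).

*Notation.* We write $e$ for the all-ones vector and $e_i$ for the $i$th unit vector. Vector inequalities are componentwise, and $\operatorname{sign}0=0$. We set $\mathcal K:=\{1,\dots,K\}$, $\mathcal S:=\{-1,0,1\}$, and $\widetilde{\mathcal S}:=\{-1,1\}$.

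*Structure of the Paper.* Section 2 reviews earlier work and Section 3 recalls the model. Section 4 treats max-min utility, Section 5 treats min-max regret, and Section 6 concludes. All proofs are in the E-Companion that follows the references.

## 2. Review of Related Work

**Preference Elicitation.** Polyhedral models of partially known preferences were developed by Toubia et al. (2004) and Bertsimas and O'Hair (2013), among others. The model, the programs, and the theorems below are due to Vayanos et al. (2020), and theirs is the only earlier proof of the reformulation known to us. We keep two of their ideas: an indifferent answer can be relaxed to a weak preference, and an implied equality can be read as indifference. Johnston et al. (2023) test the method with real users and refer to the original paper for the reformulation. Their prior is a simplex, which is not full-dimensional. Our proof covers such priors without change.

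**Robust Optimization with Decision-Dependent Uncertainty.** Dualizing a robust constraint is standard (Ben-Tal et al. 2009). Nohadani and Sharma (2018) combine it with big-$M$ linearization for decision-dependent polyhedra. Vayanos, Georghiou, and Yu (2020) study decision-dependent information discovery, and Chen et al. (2026) prove that a version with budget uncertainty is NP-complete. In the last two works a query reveals the value of a coefficient rather than the outcome of a comparison.

**Linear Inequalities.** Our tools are classical. Homogenization is a textbook route from the homogeneous Farkas lemma to its affine forms (Schrijver 1986, Ziegler 1995). Adding solutions to make as many inequalities strict as possible is familiar from Tucker (1956). The linearization of a product of a binary and a continuous variable appears in Glover (1975). Our contribution is to combine these tools so that no intermediate problem is needed.

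## 3. Model

### 3.1. Items and Preferences

Items are vectors in $\mathbb R^J$, and a user with utility vector $u$ values item $x$ at $u^\top x$. Queries are formed from given items $x^1,\dots,x^I$, where $I\ge2$. The recommendation is drawn from a set $\mathcal R\subseteq\mathbb R^J$. Initially, $u$ is only known to lie in
$$\mathcal U^0:=\{u\in\mathbb R^J: Bu\ge b\},\qquad B\in\mathbb R^{m\times J},\quad b\in\mathbb R^m.$$

**Assumption 1.** *The set $\mathcal U^0$ is nonempty and bounded, and $\mathcal R$ is nonempty and compact.*

For their reformulation, Vayanos et al. (2020) take $\mathcal U^0$ to be full-dimensional as well, and $\mathcal R$ to be discrete and MBLP representable. Such an $\mathcal R$ is a discrete finite union of polyhedra, hence finite. Assumption 1 thus covers their setting. Remark 1 treats arbitrary recommendation sets.

### 3.2. Queries and Answers

Let $\mathcal C:=\{(i,j):1\le i<j\le I\}$. A list of $K$ queries is an element $\iota=(\iota^1,\dots,\iota^K)$ of $\mathcal C^K$. Given $\iota$, we write
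$$d_\kappa:=x^{\iota^\kappa_1}-x^{\iota^\kappa_2},\qquad\kappa\in\mathcal K.$$
The answers form a vector $s\in\mathcal S^K$. Here $s_\kappa=1$ (resp. $-1$) reports strict preference for the first (resp. second) item, and $s_\kappa=0$ reports indifference.

Answers may be inconsistent within a budget $\Gamma\ge0$. The updated uncertainty set $\mathcal U(\iota,s)$ consists of those $u\in\mathcal U^0$ that admit an *error vector* $\epsilon\in\mathbb R^K_+$ with $e^\top\epsilon\le\Gamma$ and
$$s_\kappa d_\kappa^\top u+\epsilon_\kappa>0\ \text{ if }s_\kappa\ne0,\qquad\quad |d_\kappa^\top u|\le\epsilon_\kappa\ \text{ if }s_\kappa=0.\tag{1}$$
This set may be empty and need not be closed. Every $u\in\mathcal U^0$ belongs to at least one such set: take $s_\kappa=\operatorname{sign}(d_\kappa^\top u)$ and $\epsilon=0$.

## 4. Elicitation with the Max-Min Utility Criterion

### 4.1. Problem Formulation & Complexity

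The offline problem is to maximize over $\iota\in\mathcal C^K$ the finite quantity
$$F(\iota):=\min_{s\in\mathcal S^K:\ \mathcal U(\iota,s)\ne\emptyset}\ \ \max_{x\in\mathcal R}\ \ \inf_{u\in\mathcal U(\iota,s)}\ u^\top x.$$
The infimum is continuous in $x$, so the maximum is attained. Any inequality holds on an empty set. Hence
$$F(\iota)\ge\tau\iff\text{for each }s\in\mathcal S^K\text{, some }x\in\mathcal R\text{ satisfies }u^\top x\ge\tau\text{ on }\mathcal U(\iota,s).\tag{2}$$

The following result explains why discrete recommendation sets are the case of interest.

**Theorem 1** (Vayanos et al. 2020, Theorem 1).

*(a) If $\mathcal R$ is convex, then $F(\iota)=\max_{x\in\mathcal R}\min_{u\in\mathcal U^0}u^\top x$ for all $K$ and $\iota$. If $\mathcal R$ is given by linear inequalities, this is the value of a linear program of polynomial size.*

*(b) Computing $F(\iota)$ is NP-hard, even when $|\mathcal R|=2$.*

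### 4.2. Exact MBLP Reformulation

Fix $\iota$, and let $\sigma\in\widetilde{\mathcal S}^K$, $c\in\mathbb R^J$, and $\tau\in\mathbb R$. A *$\sigma$-certificate* for $(c,\tau)$ is a triple $(\alpha,\beta,\mu)\in\mathbb R^K_+\times\mathbb R^m_+\times\mathbb R_-$ such that
$$\tau\le b^\top\beta+\Gamma\mu,\qquad\sum_{\kappa\in\mathcal K}\sigma_\kappa\alpha_\kappa d_\kappa+B^\top\beta=c,\qquad\alpha+\mu e\le0.\tag{3}$$
Our lemma matches answers $s$ with sign vectors $\sigma$, in both directions.

**Lemma 1.** *Fix $\iota\in\mathcal C^K$.*

*(a) For each $s\in\mathcal S^K$ there is $\sigma\in\widetilde{\mathcal S}^K$ such that every $(c,\tau)$ with a $\sigma$-certificate satisfies $u^\top c\ge\tau$ on $\mathcal U(\iota,s)$.*

*(b) For each $\sigma\in\widetilde{\mathcal S}^K$ there is $s\in\mathcal S^K$ such that every $(c,\tau)$ satisfying $u^\top c\ge\tau$ on $\mathcal U(\iota,s)$ has a $\sigma$-certificate.*

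**Example 1.** One cannot always take $s=\sigma$ in (b). Let $J=K=1$, $\mathcal U^0=[1,2]$, $d_1=1$, $\Gamma=1$, and $\sigma=-1$. The strict system $1\le u<\epsilon\le1$ is infeasible, so $\mathcal U(\iota,-1)$ is empty. The weak system has the solution $u=\epsilon=1$, and $(c,\tau)$ has a $\sigma$-certificate exactly when $c\ge\tau$. Our proof selects $s=0$, for which $\mathcal U(\iota,0)=\{1\}$. The proof of Lemma 1 in Vayanos et al. (2020) allows for this degeneracy only when $\Gamma=0$. Ours makes no distinction between values of $\Gamma$.

We now state the program. It encodes the queries by vectors $v^\kappa,w^\kappa\in\{0,1\}^I$, $\kappa\in\mathcal K$, subject to
$$e^\top v^\kappa=e^\top w^\kappa=1,\qquad 1-w^\kappa_i\ge\sum_{i'\ge i}v^\kappa_{i'}\quad(i=1,\dots,I).\tag{4}$$
The queries *encoded* by $(v,w)$ are $\iota^\kappa_1=\sum_i i\,v^\kappa_i$ and $\iota^\kappa_2=\sum_i i\,w^\kappa_i$.

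Given a constant $M$, the *block* $\mathcal L_\sigma(c,\tau)$ is the following system. Each block has its own variables $\alpha\in\mathbb R^K_+$, $\beta\in\mathbb R^m_+$, $\mu\in\mathbb R_-$, and $\bar v^\kappa,\bar w^\kappa\in\mathbb R^I_+$.
$$\tau\le b^\top\beta+\Gamma\mu,\qquad\sum_{i=1}^I x^i\sum_{\kappa\in\mathcal K}\sigma_\kappa(\bar v^\kappa_i-\bar w^\kappa_i)+B^\top\beta=c,\qquad\alpha+\mu e\le0,\tag{5a}$$
$$\left.\begin{aligned}&\bar v^\kappa\le Mv^\kappa,&&\bar v^\kappa\le\alpha_\kappa e,&&\bar v^\kappa\ge\alpha_\kappa e-M(e-v^\kappa)\\&\bar w^\kappa\le Mw^\kappa,&&\bar w^\kappa\le\alpha_\kappa e,&&\bar w^\kappa\ge\alpha_\kappa e-M(e-w^\kappa)\end{aligned}\ \right\}\quad\forall\kappa\in\mathcal K.\tag{5b}$$
In this notation, the program of Vayanos et al. (2020) reads
$$\begin{aligned}\text{maximize}\quad&\tau\\\text{subject to}\quad&\tau\in\mathbb R,\quad (v,w)\text{ binary and satisfying (4)},\\&x^\sigma\in\mathcal R\ \text{ and }\ \mathcal L_\sigma(x^\sigma,\tau)\qquad\forall\sigma\in\widetilde{\mathcal S}^K.\end{aligned}\tag{6}$$
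It is an MBLP whenever $\mathcal R$ is MBLP representable. The main theorem is the following.

**Theorem 2** (Vayanos et al. 2020, Theorem 2). *There is a constant $M_0$ such that, for all $M\ge M_0$, $\iota\in\mathcal C^K$, and $\tau\in\mathbb R$, Problem (6) has a feasible solution with objective value $\tau$ that encodes $\iota$ if and only if $\tau\le F(\iota)$.*

*In particular, the optimal value of (6) is $\max_\iota F(\iota)$, and its optimal solutions encode exactly the optimal queries.*

Some form of duality is unavoidable here. For $K=0$ and $\mathcal R$ a singleton, the theorem is linear programming duality over $\mathcal U^0$.

**Remark 1 (Arbitrary Recommendation Sets).** Compactness of $\mathcal R$ serves only to make $F$ finite and to obtain (2). For any nonempty $\mathcal R$, our proof shows that $(\iota,\tau)$ extends to a feasible solution of (6) for large $M$ exactly when the right side of (2) holds. Reading maxima as suprema, the value of (6) therefore increases to $\max_\iota F(\iota)$ as $M\to\infty$. If some queries and recommendations attain that value, then (6) attains it for large $M$, and its optimal solutions encode optimal queries.

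## 5. Elicitation with the Min-Max Regret Criterion

In this section $\mathcal R$ is finite, as it is for the regret reformulation in Vayanos et al. (2020). The problem is to minimize over $\iota\in\mathcal C^K$ the quantity
$$G(\iota):=\max_{s\in\mathcal S^K:\ \mathcal U(\iota,s)\ne\emptyset}\ \ \min_{x\in\mathcal R}\ \ \sup_{u\in\mathcal U(\iota,s)}\ \ \max_{x'\in\mathcal R}\ u^\top(x'-x).$$

**Theorem 3** (Vayanos et al. 2020, Theorem 4). *Computing $G(\iota)$ is NP-hard, even when $|\mathcal R|=2$.*

The reformulation has one block for each sign vector and each competing item:
$$\begin{aligned}\text{minimize}\quad&\tau\\\text{subject to}\quad&\tau\in\mathbb R,\quad (v,w)\text{ binary and satisfying (4)},\\&x^\sigma\in\mathcal R\ \text{ and }\ \mathcal L_\sigma(x^\sigma-x',-\tau)\qquad\forall\sigma\in\widetilde{\mathcal S}^K,\ x'\in\mathcal R.\end{aligned}\tag{7}$$
Negating $\alpha,\beta,\mu,\bar v,\bar w$ in every block gives the program as originally printed.

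**Theorem 4** (Vayanos et al. 2020, Theorem 5). *For all sufficiently large $M$, the optimal value of (7) is $\min_\iota G(\iota)$, and its optimal solutions encode exactly the optimal queries.*

## 6. Conclusion

The reformulations of offline robust preference elicitation rest on one correspondence, between inequalities implied by the user's answers and certificates indexed by sign vectors. After homogenization, this correspondence follows from Farkas' lemma and one perturbation. It holds for any nonempty bounded polyhedral prior and serves both decision criteria. The argument shows that a valid $M$ exists, but it does not address how to choose a numerically convenient one.

---

# E-Companion

## EC.1. Proofs for Section 4

**Proof of Theorem 1.** *(a)* The minimax theorem (Sion 1958) allows the minimum and maximum of a bilinear function to be exchanged over two nonempty convex sets, one of which is compact. Thus some $u^\star\in\mathcal U^0$ satisfies
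$$\max_{x\in\mathcal R}(u^\star)^\top x=\max_{x\in\mathcal R}\min_{u\in\mathcal U^0}u^\top x=:\tau_0.$$
Some set $\mathcal U(\iota,s)$ contains $u^\star$, so $F(\iota)\le\tau_0$. All these sets lie in $\mathcal U^0$, so $F(\iota)\ge\tau_0$. By linear programming duality, $\tau_0=\max\{b^\top\beta:\beta\ge0,\ B^\top\beta\in\mathcal R\}$. With suprema in place of maxima, this argument does not need $\mathcal R$ to be compact.

*(b)* The NP-complete problem PARTITION (Garey and Johnson 1979) asks whether positive integers $a_1,\dots,a_n$ with sum $2W$ can be split into two groups of sum $W$. Take
$$J=K=n,\qquad\Gamma=0,\qquad\mathcal U^0=[-1,1]^n,\qquad\mathcal R=\{a,-a\},$$
and let query $\kappa$ compare the item $e_\kappa$ with the item $0$. Then $\mathcal U(\iota,s)$ is the nonempty set of points of the cube with sign pattern $s$.

Let $P_s$ and $N_s$ be the sums of the $a_\kappa$ with $s_\kappa=1$ and with $s_\kappa=-1$, respectively. The worst-case utilities of $a$ and $-a$ are $-N_s$ and $-P_s$, so
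$$F(\iota)=-\max_{s\in\mathcal S^K}\min\{P_s,N_s\}.$$
Since $P_s+N_s\le2W$, this equals $-W$ exactly when a partition exists. ∎

The proof of the main theorem quotes only the following fact (Schrijver 1986, Section 7.3).

**Farkas' Lemma.** *A linear form is nonnegative on the cone $\{z:Az\ge0\}$ if and only if it is a nonnegative combination of the rows of $A$.*

**Proof of Lemma 1.** For $\sigma\in\widetilde{\mathcal S}^K$, let $Z_\sigma$ be the cone of all $z=(u,\epsilon,t)\in\mathbb R^J\times\mathbb R^K\times\mathbb R$ with
$$g_\kappa(z):=\sigma_\kappa d_\kappa^\top u+\epsilon_\kappa\ge0\ \ (\kappa\in\mathcal K),\qquad Bu-tb\ge0,\qquad\Gamma t-e^\top\epsilon\ge0,\qquad\epsilon\ge0,\qquad t\ge0.$$
Apply Farkas' lemma to the form $u^\top c-\tau t$, with multipliers $\alpha$, $\beta$, and $-\mu$ for the first three groups. Comparing the coefficients of $t$, $u$, and $\epsilon$ gives the three conditions in (3), with the multipliers of $t\ge0$ and $\epsilon\ge0$ as slacks. Thus
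$$(c,\tau)\text{ has a }\sigma\text{-certificate}\iff u^\top c\ge\tau t\ \text{ on }Z_\sigma.\tag{EC.1}$$

*(a)* Obtain $\sigma$ from $s$ by replacing each $0$ with $1$. If $u\in\mathcal U(\iota,s)$ has error vector $\epsilon$, then $(u,\epsilon,1)\in Z_\sigma$ by (1), and (EC.1) gives the claim.

*(b)* If $g_\kappa$ vanishes on all of $Z_\sigma$, set $s_\kappa:=0$. Otherwise set $s_\kappa:=\sigma_\kappa$ and pick a point of $Z_\sigma$ at which $g_\kappa>0$. Let $z^\star\in Z_\sigma$ be the sum of the points picked, or zero if there are none.

Suppose that $u^\top c\ge\tau$ on $\mathcal U(\iota,s)$. Take any $z\in Z_\sigma$ and $\delta>0$, and write $(u,\epsilon,t):=z+\delta z^\star\in Z_\sigma$. At this point, $g_\kappa>0$ if $s_\kappa\ne0$. If $s_\kappa=0$, then $g_\kappa=0$ and hence $|d_\kappa^\top u|=\epsilon_\kappa$.

If $t>0$, it follows that $u/t\in\mathcal U(\iota,s)$, with error vector $\epsilon/t$. If $t=0$, then $Bu\ge0$, so $u=0$ because $\mathcal U^0$ is nonempty and contains no ray. In both cases $u^\top c\ge\tau t$. Letting $\delta\downarrow0$ gives the same inequality at $z$, and (EC.1) supplies the certificate. ∎

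**Proof of Theorem 2.** Constraints (4) say that $v^\kappa=e_i$ and $w^\kappa=e_j$ with $i<j$. Their solutions therefore correspond one-to-one to the lists $\iota\in\mathcal C^K$.

In a coordinate with $v^\kappa_i=1$, constraints (5b) read $\bar v^\kappa_i=\alpha_\kappa\le M$. In a coordinate with $v^\kappa_i=0$, they read $\bar v^\kappa_i=0$ and $\alpha_\kappa\le M$. The same holds for $w$. Substitution turns (5a) into (3), so
$$\mathcal L_\sigma(c,\tau)\text{ is solvable}\iff(c,\tau)\text{ has a }\sigma\text{-certificate with }\alpha\le Me.\tag{EC.2}$$

Consider a feasible solution of (6) that encodes $\iota$ and has value $\tau$. For each $s$, Lemma 1(a) and (EC.2) give a $\sigma$ with $u^\top x^\sigma\ge\tau$ on $\mathcal U(\iota,s)$. Hence $\tau\le F(\iota)$ by (2).

Conversely, for each $\iota$ and $\sigma$, take $s$ from Lemma 1(b). By (2), some $x^\sigma\in\mathcal R$ satisfies $u^\top x^\sigma\ge F(\iota)$ on $\mathcal U(\iota,s)$. So $(x^\sigma,F(\iota))$ has a $\sigma$-certificate, which also certifies $(x^\sigma,\tau)$ for every $\tau\le F(\iota)$. Fix one such certificate for each of the finitely many pairs $(\iota,\sigma)$, and let $M_0$ bound all entries of their vectors $\alpha$. By (EC.2), for $M\ge M_0$ every pair $(\iota,\tau)$ with $\tau\le F(\iota)$ extends to a feasible solution of (6). ∎

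## EC.2. Proofs for Section 5

**Proof of Theorem 3.** Use the instance from the proof of Theorem 1(b). The regret of $x\in\{a,-a\}$ under $u$ is $\max\{0,-2u^\top x\}$. The worst-case regrets of $a$ and $-a$ on $\mathcal U(\iota,s)$ are thus $2N_s$ and $2P_s$, so $G(\iota)=-2F(\iota)$. ∎

**Proof of Theorem 4.** By definition, $G(\iota)\le\tau$ holds exactly when, for each $s\in\mathcal S^K$, some $x\in\mathcal R$ satisfies
$$u^\top(x-x')\ge-\tau\qquad\text{for all }x'\in\mathcal R\text{ and }u\in\mathcal U(\iota,s).\tag{EC.3}$$

Consider a feasible solution of (7) that encodes $\iota$ and has value $\tau$. Given $s$, take $\sigma$ from Lemma 1(a). By (EC.2), the item $x^\sigma$ satisfies (EC.3). Hence $G(\iota)\le\tau$.

Conversely, given $\iota$ and $\sigma$, take $s$ from Lemma 1(b) and choose $x^\sigma$ satisfying (EC.3) with $\tau=G(\iota)$. Then $(x^\sigma-x',-G(\iota))$ has a $\sigma$-certificate for every $x'\in\mathcal R$. Fix one for each of the finitely many triples $(\iota,\sigma,x')$. Once $M$ bounds all entries of their vectors $\alpha$, (EC.2) shows that every $\iota$ is encoded by a feasible solution of value $G(\iota)$. ∎
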